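\documentclass[12pt]{article}

\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\conv}{\mathrm{conv}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rep}{\mathcal R}
\newcommand{\sm}{\setminus}
\def\st{\,|\,}

\newenvironment{proof}{\noindent\emph{Proof.}}{\hspace*{\stretch{1}}$\square$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}
\title{Convex Sets and Finite Lattices of Sublinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a closed convex set $K\subsetneq\R^n$ with the origin in its interior, the sublinear functions $\sigma$ such that $K=\{x\st\sigma(x)\le 1\}$ form a lattice. We show that its finite sublattices are congruence uniform. Conversely, if there is more than one such function, every finite congruence uniform lattice $L$ occurs once the dimension of the polar of $K$ exceeds a bound depending only on $L$. The same lattices are exactly the finite lattices of norms on finite-dimensional spaces, and rational polyhedral norms suffice.
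\end{abstract}

\section{Introduction}

In this paper we determine the finite lattices that can be formed by sublinear functions representing one and the same convex set. The word \emph{lattice} always has its order-theoretic meaning. For a closed convex set $K\subsetneq\R^n$ with the origin in its interior, we write
\begin{eqnarray*}
K^*&=&\{y\in\R^n\st\langle x,y\rangle\le 1\mbox{ for all }x\in K\},\\
\hat K&=&\{y\in K^*\st\langle x,y\rangle=1\mbox{ for some }x\in K\},\\
\Rep(K)&=&\{\sigma:\R^n\to\R\mbox{ sublinear}\st K=\{x\st\sigma(x)\le1\}\,\}.
\end{eqnarray*}
The largest member of $\Rep(K)$ is the gauge $\gamma_K$, which is the support function of $K^*$. Basu, Cornu\'ejols and Zambelli~\cite{BCZ} proved that there is also a smallest member, the support function $\rho_K$ of $\hat K$. Hence $\Rep(K)$ consists of all sublinear functions between $\rho_K$ and $\gamma_K$, and it is a lattice. The join of two functions is their maximum, and their meet is their largest common sublinear minorant. We ask what lies between the two extremes.

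The answer involves the doubling construction of Day~\cite{Day}. Let $I=[c,d]$ be an interval of a finite lattice $L$. Let $L[I]=(L\sm I)\cup(I\times\{0,1\})$, and let $\pi:L[I]\to L$ be the natural projection. Set $x\le y$ in $L[I]$ when $\pi(x)\le\pi(y)$, except when $x\in I\times\{1\}$ and $y\in I\times\{0\}$. Then $L[I]$ is a lattice, said to be obtained by \emph{doubling} $I$, and $\pi$ is a lattice homomorphism. A finite lattice is \emph{congruence uniform} (or \emph{bounded} in the sense of McKenzie) if it is obtained from the one-element lattice by a sequence of such doublings. Examples are the finite distributive lattices, the finite sublattices of free lattices~\cite{FJN}, and the weak orders of finite Coxeter groups~\cite{CLM}.

\begin{theorem}\label{thm:main}
Let $K\subsetneq\R^n$ be a closed convex set with the origin in its interior.
\begin{itemize}
\item[(i)] Every finite sublattice of $\Rep(K)$ is congruence uniform.
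\item[(ii)] Let $L$ be obtained from the one-element lattice by $k$ doublings. If $\rho_K\ne\gamma_K$ and $\dim K^*\ge 2^{2^k}$, then $L$ is isomorphic to a sublattice of $\Rep(K)$. If moreover $K$ is a polyhedron, this sublattice can be chosen to consist of piecewise linear functions.
\end{itemize}
\end{theorem}

For example, let $K_n=\{x\in\R^n\st x_i\le1,\ i=1,\ldots,n\}$. Then $\rho_{K_n}(x)=\max\{x_1,\ldots,x_n\}$ and $\gamma_{K_n}(x)=\max\{0,x_1,\ldots,x_n\}$. So a finite lattice can be found between these two functions, for some $n$, if and only if it is congruence uniform.

\medskip
Sublinear functions correspond to nonempty compact convex sets through support functions~\cite{Hor}. Under this correspondence, meet and join become $C\cap C'$ and $\conv(C\cup C')$. By a \emph{lattice of convex sets} we mean a family closed under these two operations. Our proof also gives a set version of Theorem~\ref{thm:main}. In it, the \emph{order cone} of a partial order $\preceq$ on a finite set $V$ is $\{y\in\R^V_+\st y_v\ge y_w\mbox{ whenever }v\preceq w\}$.

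\begin{theorem}\label{thm:sets}
For a finite lattice $L$ the following are equivalent.
\begin{itemize}
\item[(a)] $L$ is congruence uniform.
\item[(b)] For some $n$, $L$ is isomorphic to a lattice of compact convex subsets of $\R^n$ having a common interior point.
\item[(c)] For some $n$, $L$ is isomorphic to a lattice of unit balls of norms on $\R^n$, all of which are rational polytopes.
\item[(d)] For some finite set $V$, $L$ is isomorphic to a lattice of convex sets all of which are order cones in $\R^V$.
\end{itemize}
\end{theorem}

For instance, the pentagon is obtained by doubling an atom of the four-element Boolean lattice. It is realized as in (d) by $\R^3_+$ and its four subcones $\{y_1\ge y_2\}$, $\{y_2\ge y_3\}$, $\{y_1\ge y_3,\,y_2\ge y_3\}$ and $\{y_1\ge y_2\ge y_3\}$.

\medskip
The laws satisfied by lattices of convex sets were studied by Huhn~\cite{Huhn} and Bergman~\cite{Berg}, and embedding problems by Adaricheva, Gorbunov and Tumanov~\cite{AGT}. The closest result that we know is due to Wehrung and Semenova~\cite{WS} (see also Adaricheva~\cite{Ada}). They embed every finite \emph{lower bounded} lattice, as defined in Section~\ref{SEC:proof}, into the lattice of polytopes of some $\R^n$. Their embedding sends the least element to the empty set, so it yields neither norms nor representations of a common $K$. It cannot in general be repaired by thickening the polytopes, because some lower bounded lattices are not congruence uniform. Siv\'ak~\cite{Siv} represented finite lower bounded lattices by partial orders on finite sets. Statement (d) asks for more, namely that the convex hull of two of the order cones be exactly another one of them.

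The necessity of congruence uniformity has a short proof. The main work is the converse, where all intersections and all convex hulls must come out exactly, for full-dimensional sets in a space of finite dimension. We do this with an explicit family of directed graphs. The dimension must grow with $L$, but we do not know the best bound, and we do not characterize the lattices that occur in one fixed dimension.

\medskip
Both theorems are proved in Section~\ref{SEC:proof}. In Section~\ref{SEC:IP} we apply them to valid functions and to blocking polyhedra.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sets}}
\label{SEC:proof}

We use one result from lattice theory. An element $q$ of a finite lattice is \emph{join-irreducible} if it has exactly one lower cover, denoted by $q_*$. For distinct join-irreducible elements $p,q$, write $p\,D\,q$ if there is an element $r$ such that $p\le q\vee r$ and $p\not\le q_*\vee r$. The lattice is \emph{lower bounded} if the relation $D$ has no cycle. For the next theorem see Day~\cite{Day} and \cite[Chapter II]{FJN}.

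\begin{theorem}\label{thm:day}
A finite lattice is congruence uniform if and only if both the lattice and its dual are lower bounded.
\end{theorem}

\begin{lemma}\label{lemma:necessary}
A finite lattice of compact convex subsets of $\R^n$ with a common interior point is congruence uniform.
\end{lemma}
\begin{proof}
Assume that the origin is interior to all the sets. For a join-irreducible member $P$, let $\delta(P)=\max_{x\in P}\gamma_{P_*}(x)$, and note that $\delta(P)>1$. We claim that $P\,D\,Q$ implies $\delta(P)<\delta(Q)$.

Let $R$ be a member with $P\subseteq Q\vee R$ and $P\not\subseteq B$, where $B=Q_*\vee R$. Then $P\cap B\subseteq P_*$. Also $P\not\subseteq Q$, since otherwise $P\subseteq Q_*\subseteq B$. Hence $P\cap Q\subseteq P_*$. Let $x\in P$ attain $\delta(P)$, and write $x=\lambda y+(1-\lambda)z$ with $y\in Q$, $z\in R$ and $0\le\lambda\le1$. Since $x\notin P_*$, we have $x\notin Q$, so $\lambda<1$. Therefore $\gamma_B(x)\le\lambda\delta(Q)+1-\lambda<\delta(Q)$, and
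$$\delta(P)=\gamma_{P_*}(x)\le\gamma_{P\cap B}(x)=\max\{\gamma_P(x),\gamma_B(x)\}<\delta(Q).$$
Thus the lattice is lower bounded. The polars of its members form a copy of the dual lattice, to which the same argument applies. We conclude by Theorem~\ref{thm:day}.
\end{proof}

We turn to the construction. Let $L$ be a finite lattice with least element $0$ and largest element $1$. Consider a finite set $V$ of \emph{nodes}, and a \emph{height} function $p:V\to\Z_+$ that vanishes at exactly one node $s$, the \emph{source}. Suppose that for each $a\in L$ we have a set $A(a)\subseteq V\times V$ of \emph{arcs}, where $p(v)<p(w)$ for every arc $(v,w)$, and $A(a)\supseteq A(b)$ whenever $a\le b$.

A set $U\subseteq V$ is \emph{$a$-closed} if $(v,w)\in A(a)$ and $w\in U$ imply $v\in U$. Unions and intersections of $a$-closed sets are $a$-closed, and an $a$-closed set is $b$-closed for every $b\ge a$. The sets $\emptyset$, $\{s\}$ and $V$ are $0$-closed. For $i\in\Z_+$, let $V_i=\{v\in V\st p(v)\le i\}$. We call these data an \emph{$L$-network} if the following hold for all $a,b\in L$ and $i\in\Z_+$.
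\begin{itemize}
\item[(N1)] A set that is $a$-closed and $b$-closed is $(a\wedge b)$-closed.
\item[(N2)] Every $(a\vee b)$-closed set is the disjoint union of an $a$-closed set and a $b$-closed set.
\item[(N3)] If $U$ is $a$-closed and $V_i\subseteq U$, there is a $0$-closed set $R$ such that $V_i\subseteq R\subseteq U$ and $U\sm R$ is $a$-closed.
\end{itemize}
Given a node $t\ne s$, let $T(a)$ be the smallest $a$-closed set containing $t$. Note that $T(a)\supseteq T(b)$ when $a\le b$. We say that $t$ is a \emph{terminal} if, for all $a\in L$,
\begin{itemize}
\item[(N4)] $V\sm T(a)$ is $a$-closed, and $s\in T(a)$ implies $T(a)=V$.
\end{itemize}
When several networks are present, subscripts indicate which one is meant.

Let $G,H_1,\ldots,H_r$ be disjoint $L$-networks, let $v_1,\ldots,v_r$ be nodes of $G$, not necessarily distinct, and let $m$ be the largest height in $G$. To \emph{attach} the $H_j$ at the $v_j$ means to identify the source of $H_j$ with $v_j$ and to add $m$ to the height of every other node of $H_j$, for all $j$ simultaneously. All arcs are kept. If $G$ and $H$ have terminals, their \emph{series composition} is obtained by attaching $H$ at the terminal of $G$.

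\begin{lemma}\label{lemma:attach}
Attaching $L$-networks to an $L$-network gives an $L$-network. In the series composition of $G$ and $H$, the terminal of $H$ is a terminal, and $T(a)=V$ if and only if $T_G(a)=V_G$ and $T_H(a)=V_H$.
\end{lemma}
\begin{proof}
For a set $U$ of nodes, let $U_G$ and $U_j$ be its traces on $G$ and $H_j$. The set $U$ is $a$-closed if and only if all its traces are. This gives (N1).

Suppose that $U$ is $e$-closed for some $e\in L$. If $v_j\in U$, then (N3) for $H_j$, with $i=0$, gives a $0$-closed set $R_j$ of $H_j$ such that $v_j\in R_j\subseteq U_j$ and $U_j\sm R_j$ is $e$-closed. If $v_j\notin U$, let $R_j=\emptyset$.

For (N2), take $e=a\vee b$. Split $U_G$, and each $U_j\sm R_j$, into an $a$-closed part and a $b$-closed part. Put each nonempty $R_j$ on the same side as $v_j$. This splits $U$ as required.

For (N3), take $e=a$. If $i\le m$, let $R_G$ be given by (N3) for $U_G$, and let $R$ be the union of $R_G$ and of those $R_j$ with $v_j\in R_G$. If $i>m$, then $V_G\subseteq U$. In this case choose each $R_j$ by applying (N3) to $H_j$ with $i-m$ in place of $0$, and let $R=V_G\cup\bigcup_jR_j$. In both cases the traces of $R$ are $0$-closed and those of $U\sm R$ are $a$-closed.

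Consider now a series composition. If $T_H(a)\ne V_H$, then $T_H(a)$ misses the source of $H$, so $T(a)=T_H(a)$. Otherwise $T(a)=T_G(a)\cup V_H$. The remaining assertions follow from (N4) for $H$ in the first case, and from (N4) for $G$ in the second.
\end{proof}

A network with a terminal \emph{separates $a$ from $b$} if $V\sm\{s\}$ is $a$-closed and $T(b)=V$. In this case $V\sm\{s\}$ is not $b$-closed, and the network also separates every $a'\ge a$ from every $b'\le b$. The next lemma is the heart of the proof.

\begin{lemma}\label{lemma:double}
Let $L$ be obtained from the one-element lattice by $k$ doublings. There are $k$ $L$-networks with terminals, having in total fewer than $2^{2^k}$ nodes other than their sources, such that whenever $a\not\le b$ one of them separates $a$ from $b$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Let $\mathcal F$ be such a family for $L$, and let $I=[c,d]$ be an interval of $L$. We construct a family for $L[I]$. Write $c^+=(c,1)$ and $d^-=(d,0)$. By the definition of the order, $c^+\not\le d^-$, and for $x\in L[I]$,
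\begin{equation}\label{eq:double}
\mbox{if $x\not\le d^-$, and either $\pi(x)\ge c$ or $\pi(x)\le d$, then $x\ge c^+$.}
\end{equation}
Each member of $\mathcal F$ becomes an $L[I]$-network if we use the arcs $A(\pi(x))$ at $x$. These networks separate $x$ from $y$ whenever $\pi(x)\not\le\pi(y)$. If $x\not\le y$ and $\pi(x)\le\pi(y)$, then $x\ge c^+$ and $y\le d^-$. So it suffices to add one network $N$ that separates $c^+$ from $d^-$.

Suppose first that $c=0$ or $d=1$. Let $N$ have two nodes $s,t$, of heights $0$ and $1$, with the arc $(s,t)$ present exactly when $x\le d^-$. Only $\{t\}$ can fail to be $x$-closed. It is $x$-closed if and only if $x\not\le d^-$, which by~\eqref{eq:double} is equivalent to $x\ge c^+$. The first description gives (N2) and the second gives (N1). The other requirements are immediate. Assume from now on that $c\ne0$ and $d\ne1$.

\medskip
\noindent\emph{Construction.}
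Take the members of $\mathcal F$ in which the complement of the source is $c$-closed, and attach them all to a single node $s$. Call the result $G$. For every $a\not\ge c$, one of these members separates $c$ from $a$. Hence $G$ has a node other than $s$, and
\begin{equation}\label{eq:G}
V_G\sm\{s\}\mbox{ is $a$-closed}\iff a\ge c.
\end{equation}
Take the members of $\mathcal F$ in which $T(d)$ is the whole node set, and compose them in series, in any order. Call the result $H$. For every $a\not\le d$, one of these members separates $a$ from $d$. Hence there is at least one of them, and by Lemma~\ref{lemma:attach}
\begin{equation}\label{eq:H}
T_H(a)=V_H\iff a\le d.
\end{equation}
Attach a copy of $H$ at every node of $G$ other than $s$. By Lemma~\ref{lemma:attach}, the result $G'$ is an $L$-network. The terminals of the copies of $H$ have equal heights. Identify them to a single node $t$, and let $V$ be the resulting node set. The arcs of $N$ at $x\in L[I]$ are those of $G'$ at $\pi(x)$, together with the extra arc $(s,t)$ if $x\le d^-$.

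Below, $x,y\in L[I]$, $a=\pi(x)$ and $b=\pi(y)$. A set that misses $t$ is $x$-closed in $N$ if and only if it is $a$-closed in $G'$. Therefore (N2) and (N3) hold for all sets $U$ that miss $t$.

\medskip
\noindent\emph{Proof of (N4).} There are three cases.
\begin{itemize}
\item[(A)] If $a\not\le d$, the extra arc is absent and $T_H(a)$ misses the source of $H$. So $T(x)$ is the union of the copies of $T_H(a)$. It is disjoint from $V_G$, and its complement is $x$-closed by (N4) for $H$.
\item[(B)] If $a\le d$ and $x\not\le d^-$, then $T(x)\supseteq V\sm\{s\}$ by~\eqref{eq:H}. By~\eqref{eq:double} we have $a\ge c$, so $T(x)=V\sm\{s\}$ by~\eqref{eq:G}.
\item[(C)] If $x\le d^-$, then $T(x)=V$, by~\eqref{eq:H} and the extra arc.
\end{itemize}
Thus (N4) holds. Cases (B) and (C) also show that $N$ separates $c^+$ from $d^-$.

\medskip
\noindent\emph{Proof of (N1).}
Let $U$ be $x$-closed and $y$-closed. Its preimage in $G'$ is $(a\wedge b)$-closed. So $U$ can fail to be $(x\wedge y)$-closed only if $x\wedge y\le d^-$, $t\in U$ and $s\notin U$. Suppose this happens. Then $a\wedge b\le d$, so $U=V\sm\{s\}$ by~\eqref{eq:H}, and $a,b\ge c$ by~\eqref{eq:G}. Since $U$ is $x$-closed and $y$-closed, the extra arc is absent at $x$ and at $y$. That is, $x,y\not\le d^-$. Now~\eqref{eq:double} gives $c^+\le x\wedge y\le d^-$, a contradiction.

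\medskip
\noindent\emph{Proof of (N2).}
Let $U$ be $(x\vee y)$-closed, with $t\in U$. By (N4), the set $U\sm T(x\vee y)$ is $(x\vee y)$-closed. It misses $t$, so it can be split. It remains to show that $T(x\vee y)$ is $x$-closed or $y$-closed.

Suppose that $x\vee y$ is in case (A). Split $T_H(a\vee b)$ by (N2) for $H$. The part containing the terminal is $(a\vee b)$-closed, so it is all of $T_H(a\vee b)$. By symmetry, assume that this is the $a$-closed part. Then $T_H(a)=T_H(a\vee b)\ne V_H$. So $x$ is in case (A), and $T(x)=T(x\vee y)$. If $x\vee y$ is in case (B), then $a,b\le d$ and one of $x,y$ is not below $d^-$. That element is also in case (B), and we are done. In case (C), $T(x\vee y)=V$.

\medskip
\noindent\emph{Proof of (N3).}
Let $U$ be $x$-closed, with $V_i\subseteq U$ and $t\in U$. If $U=V$, take $R=V$. Otherwise $x$ is in case (A), because $s\in U$. We claim that $T(x)\cap V_i=\emptyset$.

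Let $m$ be the largest height in $G$. If $i\le m$, then $V_i\subseteq V_G$ and the claim is clear. If $i>m$, then $V_G\subseteq U$, so the trace $W$ of $U$ on some copy of $H$ is not all of $V_H$. Apply (N3) to $W$ in $H$, with $i-m$ in place of $i$, to get a $0$-closed set $Q\subseteq W$. Since $T_H(0)=V_H$, the terminal is not in $Q$. Hence $T_H(a)\subseteq W\sm Q$, and all nodes of $T_H(a)$ have height greater than $i-m$ in $H$. Heights were shifted by the same amount $m$ in every copy, so the claim follows.

The set $U\sm T(x)$ is therefore $x$-closed, contains $V_i$ and misses $t$. Let $R$ be given by (N3) for this set. Then $U\sm R$ is the union of the $x$-closed sets $(U\sm T(x))\sm R$ and $T(x)$, as required.

\medskip
Finally, let $M=2^{2^k}$, and let $\nu\le M-1$ be the number of nodes of $\mathcal F$ other than sources. Then $N$ has at most $\nu^2+1$ nodes other than $s$, and $\nu+\nu^2+1\le M^2-M+1<M^2$.
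\end{proof}

We now pass from networks to sublinear functions on an orthant. The tool is the familiar decomposition of a vector into its level sets, as in Stanley's treatment of order polytopes~\cite{Sta}.

\begin{lemma}\label{lemma:g}
Let $L$ be obtained from the one-element lattice by $k$ doublings, and let $n\ge2^{2^k}$. There is an $L$-network with $n$ nodes for which the functions
\begin{equation}\label{eq:g}
g_a(y)=\max\Big(\{0\}\cup\Big\{\frac{y_w-y_v}{p(w)-p(v)}\ \Big|\ (v,w)\in A(a)\Big\}\Big),\qquad y\in\R^n_+,
\end{equation}
satisfy the following, for all $a,b\in L$.
\begin{itemize}
\item[(G1)] $a\le b$ if and only if $g_a\ge g_b$.
\item[(G2)] $g_{a\wedge b}=\max\{g_a,g_b\}$.
\item[(G3)] Every $y\in\R^n_+$ is a sum $y'+y''$ with $y',y''\in\R^n_+$ and $g_a(y')+g_b(y'')\le g_{a\vee b}(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Attach the networks of Lemma~\ref{lemma:double} to a single node, together with enough two-node networks without arcs to obtain $n$ nodes. Whenever $a\not\le b$, some set $U$ is $a$-closed and not $b$-closed. Its indicator vector $\chi_U$ satisfies $g_a(\chi_U)=0<g_b(\chi_U)$. Since $A(a)\supseteq A(b)$ when $a\le b$, this proves (G1).

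Call $z\in\R^V$ \emph{$a$-monotone} if $z_v\ge z_w$ for all $(v,w)\in A(a)$. Equivalently, all the sets $\{v\st z_v>\tau\}$ are $a$-closed. For $\lambda\ge0$, we have $g_a(y)\le\lambda$ if and only if $y-\lambda p$ is $a$-monotone. So (G2) follows from (N1).

For (G3), let $\lambda=g_{a\vee b}(y)$ and $z=y-\lambda p$. For $\tau\in\R$, let
$$U_\tau=\{v\st z_v>\tau\},\qquad F_\tau=\{v\st -\lambda p(v)>\tau\}.$$
The set $U_\tau$ is $(a\vee b)$-closed, and $F_\tau\subseteq U_\tau$ because $y\ge0$. Moreover,
$$y=\int_\R\chi_{U_\tau\sm F_\tau}\,d\tau.$$
We can partition $U_\tau$ into an $a$-closed set $U'_\tau\supseteq F_\tau$ and a $b$-closed set $U''_\tau$. If $\tau\ge0$, then $F_\tau=\emptyset$ and this is (N2). If $\tau<0$, then $F_\tau=V_i$ for some $i$. In this case take $R$ from (N3), split $U_\tau\sm R$ by (N2), and add $R$ to the $a$-closed part. We choose the partition to depend only on the pair $(U_\tau,F_\tau)$, so it is piecewise constant in $\tau$.

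Let $y''=\int_\R\chi_{U''_\tau}\,d\tau$ and $y'=y-y''$. Since $U''_\tau\subseteq U_\tau\sm F_\tau$, both vectors are in $\R^n_+$. The vector $y''$ is $b$-monotone, so $g_b(y'')=0$. For $(v,w)\in A(a)$,
$$(z-y'')_v-(z-y'')_w=\int_\R\big(\chi_{U'_\tau}(v)-\chi_{U'_\tau}(w)\big)\,d\tau\ge0.$$
Thus $y'-\lambda p=z-y''$ is $a$-monotone, and $g_a(y')\le\lambda$.
\end{proof}

Write $|y|=\sum_i|y_i|$. Let $\Delta=\{y\in\R^n_+\st|y|=1\}$ and $\Delta_0=\conv(\Delta\cup\{0\})$. A \emph{blocking polyhedron} is a set $\conv(Y)+\R^n_+$, where $Y\subset\R^n_+$ is finite and nonempty. The blocking polyhedra in $\R^n$ form a lattice of convex sets.

\begin{lemma}\label{lemma:blocking}
For $L$ and $n$ as in Lemma~\ref{lemma:g}, $L$ is isomorphic to a lattice of rational blocking polyhedra in $\R^n$. For every $n$, the lattice of blocking polyhedra in $\R^n$ embeds in the lattice of polytopes $C$ with $\Delta\subseteq C\subseteq\Delta_0$.
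\end{lemma}
\begin{proof}
For $y\in\R^n_+$, let $h_a(y)=2|y|-g_a(y)$. By~\eqref{eq:g}, $h_a$ is a minimum of finitely many linear forms with rational coefficients in $[1,3]$. So $P_a=\{y\in\R^n_+\st h_a(y)\ge1\}$ is a rational blocking polyhedron. By (G1) and homogeneity, $P_a\subseteq P_b$ if and only if $a\le b$. By (G2), $P_{a\wedge b}=P_a\cap P_b$.

Let $y\in P_{a\vee b}$, and take $y',y''$ from (G3). Then $\mu=h_a(y')+h_b(y'')\ge1$. The point $y$ is a convex combination of $\mu y'/h_a(y')\in P_a$ and $\mu y''/h_b(y'')\in P_b$, where a term is omitted if $y'$ or $y''$ is zero. Hence $P_{a\vee b}=\conv(P_a\cup P_b)$.

The projective map $\varphi(y)=y/(1+|y|)$ is a bijection from $\R^n_+$ onto $\Delta_0\sm\Delta$. For $P=\conv(Y)+\R^n_+$, we have $\varphi(P)\cup\Delta=\conv(\varphi(Y)\cup\Delta)$. The left side shows that $P\mapsto\varphi(P)\cup\Delta$ is injective and preserves meets. The right side shows that it preserves joins and that its values are polytopes.
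\end{proof}

\begin{lemma}\label{lemma:cap}
Let $C_0\subsetneq C_1$ be nonempty compact convex sets with $\dim C_1=n$. The lattice of polytopes between $\Delta$ and $\Delta_0$ in $\R^n$ embeds in the lattice of compact convex sets between $C_0$ and $C_1$. If $C_0$ is a polytope, the images can be taken to be polytopes.
\end{lemma}
\begin{proof}
We work in the affine hull of $C_1$. Place the origin at an interior point of $C_1$ outside $C_0$. The linear forms that are positive on $C_0$ form a nonempty open set, so we may use $n$ of them as coordinates. After multiplying these forms by a large constant, we have
$$\Delta_0\subseteq C_1,\qquad C_0\subseteq\{y\in\R^n_+\st|y|>1\}.$$
Let $E=\conv(C_0\cup\Delta)$, so that $E\cap\Delta_0=\Delta$. Let $C$ be a polytope between $\Delta$ and $\Delta_0$. A segment from a point of $C$ to a point of $E$ lies in $\R^n_+$ and meets $\Delta\subseteq C\cap E$. Hence $C\cup E$ is convex. The map $C\mapsto C\cup E=\conv(C\cup C_0)$ is injective and preserves meets and joins.
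\end{proof}

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:main}.}
Let $C_0=\overline{\conv}(\hat K)$. By~\cite{BCZ}, the members of $\Rep(K)$ are the support functions of the compact convex sets $C$ with $C_0\subseteq C\subseteq K^*$. If $\rho_K\ne\gamma_K$, then $C_0\ne K^*$. If $K$ is a polyhedron, then $\hat K$ is a union of faces of the polytope $K^*$, so $C_0$ is a polytope. Thus (ii) follows from Lemmas~\ref{lemma:blocking} and~\ref{lemma:cap}, applied in dimension $\dim K^*$ with $C_1=K^*$.

For (i), associate with each such $C$ the set
$$\tilde C=\conv(C\cup2C)=\bigcup_{1\le\lambda\le2}\lambda C.$$
The first expression shows that $C\mapsto\tilde C$ preserves joins. Since $C^*=K$, we have $K^*=\conv(C\cup\{0\})$. So a ray $\R_+u$ that meets $K^*\sm\{0\}$ meets $C$ in a segment $[\alpha u,\beta u]$, where $\beta>0$ does not depend on $C$. It meets $\tilde C$ in $[\alpha u,2\beta u]$. These rays cover $\tilde C$, so the map is injective and preserves meets.

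Since $K\ne\R^n$, the set $C$ contains a point $y\ne0$, and $\tilde C$ contains $y$ and $2y$. So the affine hull of every $\tilde C$ is the linear span of $K^*$. Within this span, an interior point of the least member of a finite lattice of sets $\tilde C$ is interior to all its members. Lemma~\ref{lemma:necessary} now gives (i). \hfill$\Box$

\bigskip
\noindent{\em Proof of Theorem~\ref{thm:sets}.}
Lemma~\ref{lemma:necessary} shows that (b) implies (a), and clearly (c) implies (b). Order cones are full-dimensional subcones of the orthant. Intersecting them with $\Delta$, and working in its affine hull, shows that (d) implies (b).

Assume (a), and take the functions $g_a$ of Lemma~\ref{lemma:g}. Heights increase along arcs, so $A(a)$ generates a partial order. Its order cone is $W_a=\{y\in\R^n_+\st g_a(y)=0\}$. By (G1)--(G3), $W_{a\wedge b}=W_a\cap W_b$ and $W_{a\vee b}=W_a+W_b=\conv(W_a\cup W_b)$. When $a\not\le b$, the vector $\chi_U$ in the proof of (G1) lies in $W_a\sm W_b$. This proves (d).

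For (c), define
$$\|x\|_a=2|x|+g_a(|x_1|,\ldots,|x_n|),\qquad x\in\R^n.$$
This is a maximum of finitely many linear forms in $|x_1|,\ldots,|x_n|$ with positive rational coefficients. So it is a norm, and its unit ball $B_a$ is a rational polytope. By (G1) and (G2), $a\mapsto B_a$ is an order embedding that preserves meets. Let $x\in B_{a\vee b}$. Apply (G3) to $(|x_1|,\ldots,|x_n|)$ and restore the signs. This gives $x=x'+x''$ with $\|x'\|_a+\|x''\|_b\le1$, so $x\in\conv(B_a\cup B_b)$. \hfill$\Box$

\bigskip
No fixed dimension serves for all $L$. Take the Boolean lattice with $m\ge3$ atoms and double a single coatom $c$. In any realization by convex sets in $\R^n$, choose a point of the set $(c,1)$ outside the set $(c,0)$. It lies in the convex hull of the $m$ atoms. It does not lie in the join $u$ of any $m-1$ of them, since $u\wedge(c,1)\le(c,0)$. By Carath\'eodory's theorem, $n\ge m-1$.

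\section{An application to integer programming}
\label{SEC:IP}

The function $\rho_K$ was introduced in~\cite{BCZ,BCCZ} to study cuts for the model
\begin{equation}\label{eq:model}
x=f+\sum_{j=1}^m r^jy_j,\qquad x\in S,\quad y\ge0,
\end{equation}
where $S$ is the set of integer points of a rational polyhedron in $\R^n$ and $f\in\conv(S)\sm\Z^n$. Let $B$ be a closed convex set whose interior contains $f$ and no point of $S$. Every $\psi\in\Rep(B-f)$ is a \emph{valid function}: the inequality $\sum_j\psi(r^j)y_j\ge1$ holds on~\eqref{eq:model} for every choice of the vectors $r^j$. The order of $\Rep(B-f)$ is dominance of these inequalities. Its largest element gives the classical intersection cut, and its smallest element gives the strongest cut of the family.

Theorem~\ref{thm:main} describes the finite lattices of cut formulas between the two. They are congruence uniform for every $S$, $f$ and $B$, and one elementary family of models produces all of them. For $n\ge2$, let $S=\Z^n_+\sm\{0\}$, $f=(\frac12,\ldots,\frac12)$ and $B=K_n$. Then $B-f=\frac12K_n$, so Theorem~\ref{thm:main}(ii) applies to any given congruence uniform lattice once $n$ is large.

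\medskip
The same answer holds for relaxations in the space of the variables $y$. Finitely many cuts $\sum_j\alpha_jy_j\ge1$ with $\alpha\ge0$, $\alpha\ne0$, define a blocking polyhedron in $\R^m_+$, as in Fulkerson's theory~\cite{Ful}. Two basic operations on such relaxations are to impose both systems of cuts, which is intersection, and to convexify their disjunction, which is the convex hull of the union~\cite{Bal}.

\begin{cor}
A finite lattice is isomorphic to a family of blocking polyhedra in some $\R^m$, closed under intersection and convex hull of the union, if and only if it is congruence uniform. In that case the polyhedra can be defined by nonnegativity and by rational cuts $\sum_j\alpha_jy_j\ge1$, each having all its coefficients in $[1,3]$ and at most two coefficients different from $2$.
\end{cor}
\begin{proof}
We have $\hat K_m=\Delta$ and $K_m^*=\Delta_0$. By the second part of Lemma~\ref{lemma:blocking}, such a family embeds in $\Rep(K_m)$, so it is congruence uniform by Theorem~\ref{thm:main}(i). For the converse, use the polyhedra $P_a$ in the proof of Lemma~\ref{lemma:blocking}. Their inequalities have the stated form by~\eqref{eq:g}.
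\end{proof}

\end{document}
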